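\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}

\title{A Sharp Consistency Threshold for MDL Estimation of\\ Partition-wise Regression Models with Dependent Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partition-wise regression divides the predictor space by a grid and fits a linear submodel in each region. Cheung, Aue and Lee choose the grid by minimum description length (MDL) and state that, for normal errors, the number of change points is estimated consistently. This paper determines how far that statement extends. It considers criteria that charge $a\log n$ per change point and $b\log n_r$ per coefficient of a region with $n_r$ observations, under a fixed minimum spacing in each predictor. The predictors are bounded, have a density and may be dependent. At each true change point the regression function jumps where the density is bounded below, and the marginal density is bounded above. Let $\kappa$ be the ratio of the optimal sub-Gaussian variance proxy of the errors to their variance. The estimator is strongly consistent for all such models if $\kappa<\min(2a,a+b)$. If $\kappa>\min(2a,a+b)$, it overfits with probability tending to one in a single model with two predictors. For the published criterion the threshold is $3/(2\log 2)\approx2.16$. Without the bound on the marginal density, no choice of $a$ and $b$ is consistent for all models, even under normal errors. The main tool is a covering bound in which a superfluous change point counts $\frac12\log n$ and a coefficient at most $\frac12\log n_r$.
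\end{abstract}

\section{Introduction}

Partition-wise models describe a complicated regression surface through simple submodels on the regions of a grid. Their practical value rests on choosing a grid of the right size. \citet{CAL} derive an MDL criterion for this purpose. Their Theorem~4.2 states that the criterion recovers the number of change points when the errors are normal, the predictors are bounded, and the change points of each predictor are separated by a fixed fraction of the sample. Nothing is assumed about the joint distribution of the predictors.

For a single ordering variable, such questions are well understood. \citet{Yao} proves consistency of the Schwarz criterion for normal sequences, and \citet{VFLR} obtain optimal detection and localization rates. If short segments are allowed, heavy tails call for penalties larger than logarithmic \citep{Kuhn,CK}. If every regime must hold a fixed fraction of the data, moment conditions suffice \citep{GP}. In several dimensions, \citet{CY} study regression with multiple threshold variables and \citet{MYR} study rectangular partitions of a lattice. \citet{AL} prove consistency of MDL image segmentation for normal errors when every candidate region contains a ball of fixed radius.

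The spacing condition of \citet{CAL} is of a different nature, because it restricts each predictor separately. When predictors are dependent, two well-populated slabs can meet in a region with very few observations, or with a nearly singular design matrix. The search over change points can then locate and fit unusual errors. None of the results above measures this effect.

This paper measures it exactly, in the worst case over a class of regular models. For a family of criteria containing MDL, the boundary between consistency and inconsistency is found in terms of the two penalty constants and one index $\kappa$ of the error distribution. Only the boundary case itself is left open. The effect does not require an exotic design: with Laplace errors, MDL is consistent for predictors uniform on a square, but can be inconsistent for predictors uniform on a disc. It is also shown that some regularity of the design is indispensable. Theorem~4.2 of \citet{CAL}, in the random-design form used in their simulations, fails for an identifiable model with three predictors and normal errors.

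Several ingredients come from earlier work. The index $\kappa$, and its attainment on blocks of logarithmic length, go back to the laws for maximal increments of \citet{ER} and \citet{Shao}. The exponent $\ell/2$ for $\ell$ axis-parallel thresholds is known in computational geometry \citep{OY,BSTY}, and the subdivision step below is that of Overmars and Yap. The new step is a weighted form of their construction. It handles linear submodels with arbitrarily ill-conditioned designs, in regions of very different sizes.

Section~\ref{sec:model} describes the models and Section~\ref{sec:crit} the criteria. Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} gives closing remarks. All proofs are in the Appendix.

\section{Partition-wise Models with Dependent Predictors}
\label{sec:model}

Let $(\x_i,y_i)$, $i=1,2,\dots$, be i.i.d.\ with
\[
y_i=f(\x_i)+\eps_i .
\]
Here $\x_i\in\mathbb R^P$ has distribution $\mu$, and $\eps_i$ is independent of $\x_i$ with mean zero and variance $\sigma^2\in(0,\infty)$. For $\x=(x_1,\dots,x_P)'$ write $\z=(1,\x')'$.

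A change point $(p,t)$ separates $\{x_p\le t\}$ from $\{x_p>t\}$. The change points of one predictor divide the space into \emph{slabs}, and all change points together divide it into \emph{regions} $\mathcal R_1,\dots,\mathcal R_R$. A model $M$ consists of $L$ change points, located in $B$ distinct predictors, and of sets $S_r\subseteq\{0,\dots,P\}$ of sizes $s_r$. As in \citet[Section~5.3]{CAL}, all $2^{P+1}$ subsets are available in each region, including the empty one. Let $\mathcal F(M)$ be the space of functions equal on each $\mathcal R_r$ to $\z'\beta_r$ for some $\beta_r$ supported on $S_r$. Let $n_r$ be the number of observations in $\mathcal R_r$.

The true model $M^0$ is fixed, $f\in\mathcal F(M^0)$, and $S^0_r$ is the set of nonzero coefficients in the $r$th true region. Fix $\delta\in(0,1)$ and an integer $m_0\ge1$. A model is \emph{admissible} if each slab contains at least $\delta n$ observations and each region at least $m_0$. These are the spacing and minimum size constraints of \citet{CAL}. They imply $L\le\bar L:=P/\delta$ and $R\le\bar R:=\delta^{-P}$.

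\section{Change Point and Variable Selection Using MDL-type Criteria}
\label{sec:crit}

Let $\RSS(M)$ be the residual sum of squares of the least squares fit in $\mathcal F(M)$. For constants $a,b>0$ and $a_0\ge0$, consider
\begin{equation}
\label{eq:ic}
\begin{split}
\IC(M)&=\frac n2\log\frac{\RSS(M)}n+\pen(M),\\
\pen(M)&=(aL+a_0B)\log n+b\sum_{r=1}^Rs_r\log n_r+O(1).
\end{split}
\end{equation}
Logarithms are natural, and the last term may be any quantity bounded by a constant. Denote by $\hat M$ any minimizer over the admissible models, and by $\hat L$ its number of change points. All results below also hold, with the same proofs, if the set of predictors with change points is known and imposed.

The MDL criterion (10) of \citet{CAL} has this form. It charges the base-two logarithm of each of the $L+B$ slab sizes, and these lie between $\delta n$ and $n$. Hence
\begin{equation}
\label{eq:mdl}
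a=a_0=\frac1{\log2},\qquad b=\frac1{2\log2}.
\end{equation}
If the code lengths of the model and of the residuals are expressed in the same unit, then instead $a=a_0=1$ and $b=1/2$.

Identify functions with their vectors of values at $\x_1,\dots,\x_n$, with the Euclidean norm and inner product. The \emph{gain} of a function $g$ is
\[
G_n(g)=\|\eps\|^2-\|y-g\|^2=2\langle g-f,\eps\rangle-\|g-f\|^2 .
\]
To first order, the criterion weighs $G_n(g)/(2\sigma^2)$ against the added penalty.

\section{Large-Sample Theory}
\label{sec:theory}

The pair $(\mu,f)$ is called \emph{regular} if the following conditions hold.
\begin{itemize}
\item[(A1)] $\mu$ has bounded support and a Lebesgue density. Every true region has positive probability, and every true slab has probability greater than $\delta$.
\item[(A2)] For every true change point $(p,t)$ there is a point $\x^*$ on the hyperplane $x_p=t$, and on no other true hyperplane, such that $f$ is discontinuous at $\x^*$ and the density is bounded away from zero near $\x^*$.
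\item[(A3)] For every true change point $(p,t)$, $\mu(|x_p-t|\le h)=O(h)$ as $h\to0$.
\end{itemize}
The tails of the errors enter through
\[
\kappa=\sup_{t\ne0}\frac{2\log E e^{t\eps_1}}{\sigma^2t^2}\in[1,\infty].
\]
Normal and uniform errors have $\kappa=1$. Laplace, logistic and Student errors have $\kappa=\infty$.

The first theorem bounds what superfluous change points can gain. Call a model \emph{anchored} if $L\le\bar L$ and, for each true change point, it has a change point of the same predictor within distance $n^{-1}\log^2n$. For $\gamma>0$ put
\[
\Sigma_\gamma(M)=\sum_{r\colon 1\le n_r<\gamma n}s_r\log n_r,\qquad
H(\ell,\Sigma)=\frac\ell2\log n+\frac12\min(\ell\log n,\Sigma).
\]

\begin{theorem}
\label{thm:gain}
Assume (A1), (A3) and $\kappa<\infty$, and let $\gamma,\tau\in(0,1)$. With probability one, for all large $n$, all anchored $M$ and all $g\in\mathcal F(M)$,
\begin{equation}
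\label{eq:gain}
\frac{G_n(g)}{2\sigma^2}\le\kappa\big\{H\big(L-L^0,\Sigma_\gamma(M)\big)+\tau\log n\big\}.
\end{equation}
\end{theorem}

A union bound over the positions of $\ell$ additional change points gives $\ell\log n$ in place of $H$. Theorem~\ref{thm:gain} shows that half of this amount can be obtained only by spending coefficients, which the criterion also charges for. This leads to the following result.

\begin{theorem}
\label{thm:upper}
Let $(\mu,f)$ be regular and
\[
\kappa<\min(2a,\,a+b).
\]
With probability one, for all large $n$, $\hat M$ has the true number of change points in every predictor, their locations are within $O(n^{-1}\log n)$ of the true ones, and $\hat S_r=S_r^0$ in every region.
\end{theorem}

The condition on $\kappa$ cannot be relaxed.

\begin{theorem}
\label{thm:lower}
Let $P=2$ and $\delta<1/20$.
\begin{itemize}
\item[(i)] There is a regular pair $(\mu,f)$ with one change point in each predictor, depending neither on the criterion nor on the error distribution, such that $P(\hat L>L^0)\to1$ whenever $\kappa>\min(2a,a+b)$.
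\item[(ii)] If $\mu$ is uniform on the unit disc, $f=1\{x_1>0,x_2>0\}$ and $\kappa>4a$, then $P(\hat L>L^0)\to1$.
\end{itemize}
\end{theorem}

\begin{corollary}
Let $\delta<1/20$. The MDL criterion with constants (\ref{eq:mdl}) is strongly consistent for all regular pairs if $\kappa<3/(2\log2)$, and is inconsistent for some regular pair if $\kappa>3/(2\log2)$. With a common unit of code length the threshold is $3/2$.
\end{corollary}

For example, the mixture $0.95N(0,1)+0.05N(0,\lambda^2)$ with $\lambda\ge1$ has $\kappa=\lambda^2/(0.95+0.05\lambda^2)$. Under (\ref{eq:mdl}), MDL is consistent for all regular pairs when $\lambda=1.5$. It fails for some regular pair when $\lambda=1.6$, and it fails on the disc when $\lambda=3$. For normal errors and $b=1/2$, the critical charge for a change point is $\frac12\log n$.

The failure on the disc is due to the shape of the support. For comparison, the next statement records the familiar behavior when no region can be small.

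\begin{proposition}
\label{prop:box}
Let $(\mu,f)$ be regular, with a density that is bounded above and away from zero on an axis-parallel box and vanishes outside it. Then $P(\hat L=L^0)\to1$ for all $a,b>0$ and all errors with finite variance.
\end{proposition}

Lastly, (A3) cannot be removed, however large the penalty constants are.

\begin{theorem}
\label{thm:normal}
Let $K>a$ be an integer and $\delta<1/\{6(K+1)^2\}$. There is a pair $(\mu,f)$ satisfying (A1) and (A2), with $P=B^0=3$ and $L^0=2K+1$, such that $P(\hat L>L^0)\to1$ for all $a_0$, all $b$ and every error distribution, including the normal.
\end{theorem}

With $K=2$ this is a counterexample to the random-design form of Theorem~4.2 of \citet{CAL}. The partition is identifiable, and the proof shows that every true change point is still found. Their argument draws on the $\log^2n$ observations on either side of a true change point, and without (A3) these need not reveal the jump. Theorem~\ref{thm:upper} supplies conditions under which their conclusion holds.

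\section{Conclusion}
\label{sec:concl}

A minimum spacing in each predictor does not prevent a grid from isolating a few observations. Over regular models with a fixed true grid, criteria of the form (\ref{eq:ic}) withstand this when $\kappa<\min(2a,a+b)$ and can fail when the inequality is reversed. The term $2a$ is the price of two change points that enclose a small region. The term $a+b$ is the price of one change point and one slope whose leverage is concentrated on a few observations. Theorem~\ref{thm:gain} shows that no other configuration is cheaper, in any fixed dimension. The case of equality and the logistic and probit models are not treated here.

\appendix
\section{Appendix}

Constants $c,C>0$ do not depend on $n$ and may change from line to line. The following three results are used.
\begin{itemize}
\item[(F1)] Let $N(A)$ count the observations in $A$. For a Vapnik--Chervonenkis (VC) class of sets, with probability at least $1-n^{-2}$, every $A$ in the class satisfies $n\mu(A)\le2N(A)+C\log n$ and $N(A)\le2n\mu(A)+C\log n$ \citep[Theorem~5.1]{BBL}. This is applied to Boolean combinations of a bounded number of half-spaces.
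\item[(F2)] If $\Pi_V$ projects onto a fixed subspace $V$ of dimension at most $d$, then $P\{\|\Pi_V\eps\|>\sigma\sqrt\kappa(\sqrt d+\sqrt{2u})\}\le e^{-u}$ for $u>0$ \citep{HKZ}. This is applied conditionally on the predictors.
\item[(F3)] For a VC-subgraph class with envelope $F$, $E\sup_g|\langle g,\eps\rangle|\le C\sigma(n\int F^2d\mu)^{1/2}$, where $C$ depends only on the VC index \citep[Theorems~2.6.7 and~2.14.1]{VW}.
\end{itemize}
Fix $\gamma>0$. By (A1) and compactness, there is $u>0$ with $\mu(|\z'\theta|\le u)\le\gamma/16$ for all unit vectors $\theta$. On the event in (F1), for large $n$, each such set holds at most $\gamma n/4$ observations. Therefore
\begin{equation}
\label{eq:eig}
\sum_{i\in J}(\z_i'\theta)^2\ge cn|\theta|^2\quad\text{for all $\theta$ and all index sets $J$ with }|J|\ge\gamma n/2 .
\end{equation}
If $\kappa<\infty$, then with probability at least $1-n^{-2}$,
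\begin{equation}
\label{eq:crude}
G_n(g)\le C\log n-\tfrac12\|g-f\|^2\quad\text{for all $M$ with $L\le\bar L$ and all }g\in\mathcal F(M).
\end{equation}
Indeed, the vectors $g-f$ lie in $n^{O(1)}$ subspaces of bounded dimension, so (F2) gives $\langle g-f,\eps\rangle\le C\sqrt{\log n}\,\|g-f\|$.

\section*{Proof of Theorem~\ref{thm:gain}}

Two deterministic lemmas come first. Let $\ell$ and $R$ be bounded, and let $\rho_1,\dots,\rho_\ell$ be permutations of $\{1,\dots,n\}$. For each $r\le R$ fix a set $A_r\subseteq\{1,\dots,n\}$ and disjoint sets $J_r^-,J_r^+\subseteq\{1,\dots,\ell\}$. For $T\in\{0,\dots,n\}^\ell$ define
\[
C_r(T)=\{i\in A_r\colon \rho_j(i)\le T_j\text{ for }j\in J_r^-,\ \ \rho_j(i)>T_j\text{ for }j\in J_r^+\}.
\]
In the application, $T$ holds the ranks of the superfluous change points and $C_r(T)$ indexes the observations in the $r$th region.

A \emph{box} $I=I_1\times\dots\times I_\ell$ is a product of integer intervals. The $j$th \emph{threshold} of a pair $(r,i)$ is $\rho_j(i)-1/2$. It is \emph{inside} $I_j$ if both neighboring integers belong to $I_j$. The pair is \emph{open in direction $j$} if $i\in C_r(T)$ for some $T\in I$, $j\in J_r^-\cup J_r^+$, and its $j$th threshold is inside $I_j$. A pair that is open in two or more directions is a \emph{corner}. Passing to a smaller box never opens a pair in a new direction.

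The pairs $(r,i)$ that are open in direction $j$ only form the \emph{queue} $(r,j)$. Order it by increasing $\rho_j(i)$ if $j\in J_r^-$, and by decreasing $\rho_j(i)$ if $j\in J_r^+$. The other constraints of such a pair hold throughout $I$. Hence, for each $T\in I$, the members of the queue with $i\in C_r(T)$ form an initial segment.

\begin{lemma}
\label{lem:box}
Fix $k_r\in[1,n]$ and bounded integers $d_r\ge0$, and put $\Sigma=\sum_rd_r\log k_r$. There is a family of at most $\exp\{H(\ell,\Sigma)+O(\sqrt{\log n})\}$ boxes, with side lengths at most $n/\log n$, having the following property. Suppose that $|C_r(T)|\le k_r$, $W_r\subseteq C_r(T)$ and $|W_r|\le d_r$ for all $r$. Then $T$ lies in a box of the family that has no corners and in which no pair $(r,i)$ with $i\in W_r$ is open.
\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. Call the pairs $(r,i)$ with $i\in W_r$ \emph{marks}. Let $D=\lceil e^{\sqrt{\log n}}\rceil$, let $m$ be the least integer with $D^{2m}>Rn$, and put $\nu_h=D^{2(m-h)}$. Then $m=O(\sqrt{\log n})$ and $D^m\le D\sqrt{Rn}$.

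\emph{Subdivision.} Suppose a box has fewer than $\nu$ corners, and they are open only in certain \emph{active} directions. Process these directions in order. When direction $j$ is processed in a current piece, consider the set of all original corners and, for each earlier active direction, the subset open in that direction in the piece. Cut the $j$th side at quantiles of the $j$th thresholds of each of these at most $\ell$ sets. A threshold at which a cut is made is inside no resulting interval. So $\ell^2D$ intervals suffice to leave at most a fraction $1/(\ell D)$ of each set inside any interval. In a final piece, fewer than $\nu/(\ell D)^2$ pairs are open in two given directions. The piece thus has fewer than $\nu/D^2$ corners.

\emph{Construction.} Split $\{0,\dots,n\}^\ell$ into $O(\log^\ell n)$ boxes with side lengths at most $n/\log n$, and let $I^0$ be the one containing $T$. All directions start active, and some will be \emph{retired}. Boxes $I^0\supseteq\dots\supseteq I^m$ containing $T$ are built so that in $I^h$:
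\begin{itemize}
\item[(a)] there are fewer than $\nu_h$ corners;
\item[(b)] no corner and no mark is open in a retired direction;
\item[(c)] no mark $(r,i)$ with $k_r\ge\nu_h$ is open in exactly one direction.
\end{itemize}
These hold for $h=0$ because $\nu_0>Rn$.

In round $h\ge1$, let the list $\mathcal W$ consist of the corners of $I^{h-1}$ and the first $\nu_{h-1}$ members of each of its queues. The list depends only on $I^{h-1}$ and has at most $(1+R\ell)\nu_{h-1}$ members. It contains every open mark. Indeed, a mark $(r,i)$ in a queue has position at most $|C_r(T)|\le k_r$, and $k_r<\nu_{h-1}$ by (c).

Subdivide $I^{h-1}$ in the active directions and keep the piece containing $T$. This gives (a). Then repeat the following step as long as some mark $(r,i)$ with $k_r\ge\nu_h$ is open in exactly one direction $j$, which is active by (b). Cut the $j$th side at all $j$th thresholds of $\mathcal W$, keep the piece containing $T$, retire $j$, and charge $j$ to this mark. The step preserves (b). The charged mark is never open again, so no mark is charged twice. When the repetition stops, (c) holds.

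Since $\nu_m=1$, the box $I^m$ has no corners by (a), and then no open marks by (c).

\emph{Counting.} There are at most $(m+1)^\ell$ schedules saying whether and in which round each direction is retired. Fix a schedule that occurs. Then $I^m$ is determined by $I^0$ and by the pieces kept. A direction that is never retired contributes at most
\[
(\ell^2D)^m\le\sqrt n\,e^{O(\sqrt{\log n})}
\]
choices. Since $D^h\sqrt{\nu_h}=D^m$, a direction retired in round $h$ and charged to $(r,i)$ contributes at most
\[
(\ell^2D)^h\,C\nu_{h-1}\le C\ell^{2m}D^{m+2}\sqrt{\nu_h}\le\sqrt{nk_r}\,e^{O(\sqrt{\log n})}.
\]
At most $\ell$ marks are charged, each once. The product of their $k_r$ is therefore at most $\min(n^\ell,e^\Sigma)$, which proves the bound.
\end{proof}

The next lemma combines two standard devices, a basis of maximal volume and a log-determinant potential; for the latter compare \citet{CMP}.

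\begin{lemma}
\label{lem:approx}
Assume (\ref{eq:eig}) and let $n$ be large. Fix sets $S_r$, a set $\mathcal S\subseteq\{1,\dots,R\}$ and numbers $k_r\in[1,n]$ for $r\in\mathcal S$. Put $\Sigma=\sum_{r\in\mathcal S}s_r\log k_r$. Consider all $T$ with $|C_r(T)|\le k_r$ for $r\in\mathcal S$ and $|C_r(T)|\ge\gamma n$ for $r\notin\mathcal S$. To each such $T$ one can assign subsets $C_r'\subseteq C_r(T)$, using at most $\exp\{H(\ell,\Sigma)+O(\sqrt{\log n})\}$ different tuples $(C_1',\dots,C_R')$, so that
\[
\sum_{i\in C_r(T)\setminus C_r'}v_i^2\le\frac{\ell}{\log^2n}\Big(1+\sum_{i\in C_r(T)}v_i^2\Big)
\]
whenever $v_i=\z_i'\beta-f(\x_i)$ with $\beta$ supported on $S_r$.
\end{lemma}

\begin{proof}
Let $\z_{ri}$ be the subvector of $\z_i$ indexed by $S_r$, and let $\w_{ri}=(\z_{ri}',f(\x_i))'$. With $\mathbf e$ the last unit vector, define
\[
\Gamma_r(J)=\mathbf e\mathbf e'+\sum_{i\in J}\w_{ri}\w_{ri}'.
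\]
For $r\in\mathcal S$, let $W_r$ index a basis of the span of $\{\z_{ri}\colon i\in C_r(T)\}$, chosen among these vectors to have maximal volume, and put $d_r=s_r$. For $r\notin\mathcal S$ put $W_r=\emptyset$, $d_r=0$ and $k_r=n$. Let $I$ be the box given by Lemma~\ref{lem:box}, and let $C_r^I=\bigcap_{T'\in I}C_r(T')$. The first claim is
\begin{equation}
\label{eq:dom}
\Gamma_r(C_r(T))\preceq C_1n\,\Gamma_r(C_r^I)
\end{equation}
for a constant $C_1$. Write $\theta=(\beta',\theta_0)'$. If $r\in\mathcal S$, Cramer's rule expresses every $\z_{ri}$ with $i\in C_r(T)$ in the basis with coefficients in $[-1,1]$. As $f$ is bounded on the support of $\mu$,
\[
|\w_{ri}'\theta|\le\sum_{k\in W_r}|\w_{rk}'\theta|+C|\theta_0| .
\]
No mark is open, so $W_r\subseteq C_r^I$, and (\ref{eq:dom}) follows. If $r\notin\mathcal S$, then $|C_r^I|\ge\gamma n-\ell n/\log n\ge\gamma n/2$. Now (\ref{eq:eig}) and the boundedness of $f$ give $|\theta|^2\le C\theta'\Gamma_r(C_r^I)\theta$, and (\ref{eq:dom}) follows again.

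Because $I$ has no corners, $C_r(T)$ is the disjoint union of $C_r^I$ and of initial segments of the queues $(r,j)$. Let $\Gamma_{rj}(q)$ be $\Gamma_r$ evaluated at $C_r^I$ together with the first $q$ members of the queue $(r,j)$. By (\ref{eq:dom}), only those $q$ with $\Gamma_{rj}(q)\preceq C_1n\Gamma_{rj}(0)$ need be considered. These matrices have a common range. On it, their log-determinant is nondecreasing in $q$ and varies by $O(\log n)$.

Group these $q$ into $O(\log^3n)$ intervals, on each of which the log-determinant varies by at most $\eta=\log^{-2}n$. Round the actual length $q$ down to the first element $q'$ of its interval. The eigenvalues of $\Gamma_{rj}(q')$ relative to $\Gamma_{rj}(q)$ are at most one and have product at least $e^{-\eta}$. Hence
\[
\Gamma_{rj}(q)-\Gamma_{rj}(q')\preceq\eta\,\Gamma_{rj}(q)\preceq\eta\,\Gamma_r(C_r(T)).
\]
Let $C_r'$ be the union of $C_r^I$ and the shortened segments. Summing over $j$ and taking $\theta_0=-1$ gives the asserted inequality. Each box produces $\log^{O(1)}n$ tuples.
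\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:gain}]
\emph{Fixed sample size.} It is first shown that (\ref{eq:gain}) fails with probability $O(n^{-\tau/4})$, even if the anchoring distance is doubled. Condition on predictors that satisfy (F1) and have no ties. In an anchored model choose one nearby change point, its anchor, for each true one. By (A3) and (F1), the anchors can split the sample in $\log^{O(1)}n$ ways.

Fix this splitting, the number of change points in each predictor, the positions of the anchors in their order, and the sets $S_r$. Fix also $\mathcal S=\{r\colon n_r<\gamma n\}$ and, for $r\in\mathcal S$, the number $k_r$ obtained by rounding $\max(n_r,1)$ up to a power of two and truncating at $n$. There are $\log^{O(1)}n$ such configurations. In each, the regions have the form $C_r(T)$ with $\ell=L-L^0$, where $A_r$ expresses the constraints due to the anchors. Moreover $\Sigma\le\Sigma_\gamma(M)+O(1)$.

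Apply Lemma~\ref{lem:approx}. Write $v=g-f=v'+v''$, where $v'$ is the restriction of $v$ to $\bigcup_rC_r'$. Then
\[
\|v'\|\le\|v\|,\qquad\|v''\|\le C(1+\|v\|)/\log n .
\]
The vector $v'$ lies in the space $V'$ spanned by the restrictions of $1,x_1,\dots,x_P$ and $f$ to the sets $C_r'$. Likewise $v''$ lies in the space $V''$ built from the sets $C_r(T)\setminus C_r'$. These spaces have bounded dimension and do not depend on the errors. The spaces $V'$ are counted by Lemma~\ref{lem:approx}, and there are $n^{O(1)}$ spaces $V''$. By (F2), outside an event of probability $O(n^{-\tau/4})$, all of them satisfy
\[
\|\Pi_{V'}\eps\|^2\le2\kappa\sigma^2\{H(\ell,\Sigma)+\tfrac\tau2\log n\}+O(\sqrt{\log n}),\qquad\|\Pi_{V''}\eps\|\le C\sqrt{\log n}.
\]
Consequently
\[
G_n(g)\le2\|v\|\{\|\Pi_{V'}\eps\|+o(1)\}-\|v\|^2+o(1)\le\{\|\Pi_{V'}\eps\|+o(1)\}^2+o(1),
\]
which gives (\ref{eq:gain}) for large $n$.

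\emph{All large sample sizes.} Take an integer $q>8/\tau$ and put $N_j=j^q$. Let $E_n$ be the event that (F1) and (\ref{eq:crude}) hold at sample size $n$ while (\ref{eq:gain}) fails. Let $N_{j-1}<n\le N=N_j$, so that $N-n=O(n^{1-1/q})$. Fix values of the first $n$ observations in $E_n$, and a pair $(M,g)$ violating (\ref{eq:gain}).

By (\ref{eq:crude}), $\|g-f\|^2\le C\log n$. Then (F1) gives $\mu\{(g-f)^2>u\}\le C\log n/(nu)$ for $0<u\le1$, and so
\[
\int\min\{(g-f)^2,1\}\,d\mu\le Cn^{-1}\log^2n .
\]
The sum of $(g-f)^2$ over the next $N-n$ observations therefore tends to zero in conditional probability. By Chebyshev's inequality, so does $G_N(g)-G_n(g)$. By (F1), the expected number of new observations in $\mathcal R_r$ is $o(\max(n_r,1))$. All these bounds are uniform over $E_n$. Thus, with conditional probability at least $1/2$, $G_N(g)\ge G_n(g)-1$ and no region count more than doubles.

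On that event, $\Sigma_{\gamma/2}(M)$ at size $N$ exceeds $\Sigma_\gamma(M)$ at size $n$ by at most a constant. So (\ref{eq:gain}) fails at size $N$ with $(\gamma/2,\tau/2)$ and the doubled anchoring distance. Decomposing according to the first $n$ at which $E_n$ occurs gives
\[
P\Big(\bigcup_{N_{j-1}<n\le N_j}E_n\Big)=O(N_j^{-\tau/8}).
\]
This is summable in $j$. The failure probabilities of (F1) and (\ref{eq:crude}) are summable in $n$, and the Borel--Cantelli lemma finishes the proof.
\end{proof}

\section*{Proof of Theorem~\ref{thm:upper}}

One further lemma locates the true change points.

\begin{lemma}
\label{lem:loc}
Assume (A1) and (A2). There is $h_0>0$ such that the following holds on the event in (F1). Let $(p,t)$ be a true change point and $h\le h_0$. If $L\le\bar L$ and $M$ has no change point of predictor $p$ in $(t-h,t+h)$, then $\|g-f\|^2\ge cnh-C\log n$ for all $g\in\mathcal F(M)$.
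\end{lemma}

\begin{proof}
Take a cube of half-side $h_0$ around $\x^*$ that meets no other true hyperplane, on which the density is bounded below and the jump of $f$ has size at least $\Delta>0$. On a segment through the cube parallel to the $p$th axis, let $\phi(u)$ be the value of $f-g$ at $x_p=t+u$. For $|u|<h$ the function $g$ is affine along the segment. For $0<u<h/3$, all slopes cancel in the following contrast:
\[
|\phi(3u)-3\phi(u)+3\phi(-u)-\phi(-3u)|\ge2\Delta .
\]
One of the four values thus has modulus at least $\Delta/4$. It follows that $|\phi|\ge\Delta/4$ on a subset of $(-h,h)$ of length at least $h/4$. Integrating over the segments gives $\mu(|g-f|\ge\Delta/4)\ge ch$. Now apply (F1).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
All statements hold with probability one for large $n$. The model $M^0$ is admissible, $\RSS(M^0)\le\|\eps\|^2$ and $\|\eps\|^2/n\to\sigma^2$. Let $\hat g$ be the fit of $\hat M$. Minimality gives
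\begin{equation}
\label{eq:basic}
\frac n2\log\Big(1-\frac{G_n(\hat g)}{\|\eps\|^2}\Big)+\pen(\hat M)-\pen(M^0)\le0 .
\end{equation}
Penalties are $O(\log n)$, so $G_n(\hat g)\ge-C\log n$. By (\ref{eq:crude}), both $|G_n(\hat g)|$ and $\|\hat g-f\|^2$ are $O(\log n)$. By Lemma~\ref{lem:loc}, each true change point has an estimated one within $O(n^{-1}\log n)$. Hence $\hat M$ is anchored, $\ell=\hat L-L^0\ge0$ and $\hat B\ge B^0$.

Choose $\gamma$ so that every true region has probability greater than $2\gamma\bar R$. By (A3) and (F1), each region formed by the anchors differs from the corresponding true region by $O(\log n)$ observations. It therefore contains a region of $\hat M$ with at least $\gamma n$ observations. By (\ref{eq:eig}), the fitted coefficients there are within $o(1)$ of the true ones, so all true variables are included. With $\Sigma=\Sigma_\gamma(\hat M)$, this yields
\[
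\pen(\hat M)-\pen(M^0)\ge a\ell\log n+b\Sigma-O(1).
\]
On the other hand, (\ref{eq:basic}) and Theorem~\ref{thm:gain}, with $\tau$ arbitrarily small, yield
\begin{equation}
\label{eq:penup}
\pen(\hat M)-\pen(M^0)\le\kappa H(\ell,\Sigma)+o(\log n).
\end{equation}
Put $u=\min(\ell\log n,\Sigma)$. The two bounds imply
\[
(a-\kappa/2)\,\ell\log n+(b-\kappa/2)\,u\le o(\log n).
\]
The left side is affine in $u\in[0,\ell\log n]$, so it is at least $\min(a-\kappa/2,\,a+b-\kappa)\,\ell\log n$. This minimum is positive, and hence $\ell=0$. All regions then have at least $\gamma n$ observations and $H=0$. A superfluous variable would add $b\log n-O(1)$ to the penalty, contradicting (\ref{eq:penup}).
\end{proof}

\section*{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:normal} and of Proposition~\ref{prop:box}}

Two lemmas precede the constructions. Neither needs $\kappa<\infty$. Decrease $h_0$ so that it is less than half the distance between any two true change points of the same predictor. If a grid $\mathcal K$ arises by moving each true change point by at most $h\le h_0$, let $f_{\mathcal K}$ be the function with the true coefficients on the moved regions. Condition (A3) implies
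\begin{equation}
\label{eq:weak}
\mu\{\x\colon f_{\mathcal K}(\x)\ne f(\x)\text{ for some such }\mathcal K\}\le Ch,\qquad h\le h_0 .
\end{equation}
Write $\IC^0=\frac n2\log(\|\eps\|^2/n)+\pen(M^0)$, so that $\IC(M^0)\le\IC^0$.

\begin{lemma}
\label{lem:var}
Assume (A1), (A2) and (\ref{eq:weak}).
\begin{itemize}
\item[(i)] Each true change point is within $o_p(1)$ of an estimated change point of the same predictor.
\item[(ii)] For each $\gamma>0$, on the event that every region of $\hat M$ has at least $\gamma n$ observations, $\IC(\hat M)\ge\IC^0+a(\hat L-L^0)\log n-o_p(\log n)$.
\item[(iii)] Let $\tau>0$. Suppose that, with probability tending to one, some admissible $M$ and some $g\in\mathcal F(M)$ satisfy
\[
G_n(g)/(2\sigma^2)\ge\pen(M)-\pen(M^0)+\tau\log n .
\]
Then $P(\hat L>L^0)\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $v=\hat g-f$. It is affine on each of a bounded number of rectangles. By (F3),
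\begin{equation}
\label{eq:donsker}
\sup_{\text{rectangles }U}\Big|\sum_{i\colon\x_i\in U}\z_i\eps_i\Big|=O_p(\sqrt n).
\end{equation}
Consider the squared norm of the projection of $\eps$ onto the functions that are affine on each of those rectangles. By (\ref{eq:eig}) and (\ref{eq:donsker}), rectangles with at least $\gamma n$ observations contribute $O_p(1)$. The others contribute at most $C\gamma nu^2+\sum_i\eps_i^21\{|\eps_i|>u\}$ for any $u$. Taking $u$ large and then $\gamma$ small shows that the total is $o_p(n)$. Hence $G_n(\hat g)\le o_p(\sqrt n)\|v\|-\|v\|^2$. Since $G_n(\hat g)\ge-O_p(\log n)$ by (\ref{eq:basic}), it follows that $\|v\|^2=o_p(n)$. Lemma~\ref{lem:loc} gives (i).

(ii) Let $\mathcal K$ consist of the estimated change points nearest to the true ones, and let $h=o_p(1)$ be the largest of the distances. On the $r$th region of $\hat M$ one has $\hat g-f_{\mathcal K}=\z'\theta_r$. This function agrees with $v$ at all but $o_p(n)$ observations, so (\ref{eq:eig}) gives $n|\theta_r|^2\le C\|v\|^2=o_p(n)$. Thus, with probability tending to one, all true variables are included and
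\[
\pen(\hat M)\ge\pen(M^0)+a(\hat L-L^0)\log n-O(1).
\]
By (\ref{eq:donsker}), also $\langle\hat g-f_{\mathcal K},\eps\rangle\le O_p(1)\|v\|$.

Let $Z_j$ be the supremum of $|\langle f_{\mathcal K'}-f,\eps\rangle|$ over grids $\mathcal K'$ moved by at most $\min(2^j/n,h_0)$. By (F3) and (\ref{eq:weak}), $EZ_j\le C2^{j/2}$, so $\sum_{j\ge0}2^{-3j/4}Z_j=O_p(1)$. Therefore $\langle f_{\mathcal K}-f,\eps\rangle\le O_p(1)(1+nh)^{3/4}$. Lemma~\ref{lem:loc} gives $nh\le C(\|v\|^2+\log n)$. Altogether,
\[
G_n(\hat g)\le O_p(1)\big(\|v\|+\|v\|^{3/2}+\log^{3/4}n\big)-\|v\|^2\le O_p(\log^{3/4}n),
\]
which proves (ii).

(iii) The inequality $\log(1-u)\le-u$ gives $\IC(M)\le\IC^0-\tau\log n+o_p(\log n)$. If $\hat L\le L^0$, then by (i), outside an event of vanishing probability, $\hat L=L^0$ and all regions have at least $\gamma n$ observations for a small fixed $\gamma$. Then (ii) contradicts the minimality of $\hat M$.
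\end{proof}

For a set $Q$, let $n_Q$ be its number of observations and $\bar\eps_Q$ the mean of their errors. Adding $\bar\eps_Q1_Q$ to $f$ produces the gain $n_Q\bar\eps_Q^{\,2}$.

\begin{lemma}
\label{lem:block}
Let $0<\kappa'<\kappa$ and $0<\alpha\le1$. There is $c_*>0$ with the following property. Let $\mathcal Q_n$ be a nonrandom family of at least $n^{\alpha-o(1)}$ disjoint sets with $n\mu(Q)/(c_*\log n)\to1$ uniformly. Then, with probability tending to one, some $Q\in\mathcal Q_n$ satisfies
\[
\tfrac12c_*\log n\le n_Q\le2c_*\log n,\qquad n_Q\bar\eps_Q^{\,2}\ge2\alpha\kappa'\sigma^2\log n .
\]
\end{lemma}

\begin{proof}
Take $\kappa''\in(\kappa',\kappa)$. Let $\psi(t)=\log Ee^{t\eps_1}$, with convex conjugate $\psi^*$. If $\psi^*(u)\ge u^2/(2\kappa''\sigma^2)$ held for all $u$, then $\psi(t)=\psi^{**}(t)\le\kappa''\sigma^2t^2/2$ for all $t$, which is false. So the inequality fails at some $u_0\ne0$.

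The lower bound in Cram\'er's theorem on the real line needs no moment assumption \citep[Theorem~2.2.3]{DZ}. It provides $u$ slightly smaller than $|u_0|$ and $0<\lambda<u^2/(2\kappa''\sigma^2)$ such that, for large $m$, the mean of $m$ errors exceeds $u$ in modulus with probability at least $e^{-\lambda m}$. Put $c_*=2\alpha\kappa''\sigma^2/u^2$, so that $c_*\lambda<\alpha$. Choose $\eta\in(0,1/2)$ with $(1+\eta)c_*\lambda<\alpha$ and $(1-\eta)\kappa''\ge\kappa'$.

By the inequalities of Chebyshev and Markov, with probability tending to one at least half of the sets have $|n_Q/(c_*\log n)-1|\le\eta$. Given the predictors, the events $|\bar\eps_Q|>u$ for these sets are independent, each of probability at least $n^{-(1+\eta)c_*\lambda}$. One of them occurs with probability tending to one.
\end{proof}

In the constructions below, for $k\ge2$,
\[
u_k=e^{-k^2},\qquad\pi_k=\frac{c_0}{k\log^2k},\qquad\sum_{k\ge2}\pi_k=\frac12 .
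\]
For each $c>0$, the solution $k_n$ of $n\pi_k=c\log n$ has order $n/\log^3n$. The integers in $[k_n,(1+1/\log n)k_n]$ number $n^{1-o(1)}$, lie in $[\sqrt n,n]$, and satisfy $n\pi_k/(c\log n)\to1$ uniformly. Lemma~\ref{lem:block} thus applies with $\alpha=1$ to disjoint sets whose probabilities are asymptotically proportional to $\pi_k$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
(i) Let $f=1\{x_1>2,x_2>2\}$ and $w_k=1-1/k$, and put
\[
U=[-1,3]^2\setminus\big([-1,1]\times[-1,2]\big),\qquad
Q_k=\big((1-e^{-k})u_k,\,u_k\big]\times(w_{k-1},w_k].
\]
Let $\mu$ spread mass $1/2$ uniformly on $U$ and mass $\pi_k$ uniformly on $Q_k$. Each unit square in $U$ has probability $1/20$, and the pair is regular. Take $\min(2a,a+b)<\kappa'<\kappa$, and let $Q=Q_k$ be the set found by Lemma~\ref{lem:block}.

Suppose first that $\kappa'>2a$. Add the change points $(1,u_k)$ and $(2,w_k)$ to $M^0$. The region $\{x_1\le u_k,x_2\le w_k\}$ contains exactly the observations of $Q_k$. The region above it contains all $Q_j$ with $j>n$, whose total probability has order $1/\log n$. Every other region, and every slab, contains a unit square of $U$. So the model is admissible with probability tending to one. Only regions on which $f=0$ have been split. Fit an intercept in the small region and leave the other new regions without coefficients. The penalty increases by $2a\log n+O(\log\log n)$, while the gain is at least $2\kappa'\sigma^2\log n$. Lemma~\ref{lem:var}(iii) applies.

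Suppose next that $\kappa'>a+b$. Add only $(1,u_k)$, which again gives an admissible model. The region $\{x_1\le u_k,x_2\le2\}$ contains exactly the observations of the $Q_j$ with $j\ge k$. At these observations,
\[
|x_1/u_k-1_{Q_k}(\x)|\le e^{-k}\le e^{-\sqrt n}.
\]
Give this region the single variable $x_1$, with coefficient $\bar\eps_Q/u_k$, and let $g=f$ elsewhere. Since $|\bar\eps_Q|\le\|\eps\|=O_p(\sqrt n)$, the gain is $n_Q\bar\eps_Q^{\,2}+o_p(1)$. The penalty increases by at most $(a+b)\log n+O(1)$, and Lemma~\ref{lem:var}(iii) applies again.

(ii) The pair is regular. For $\varphi$ in a small fixed neighborhood of $\pi/4$, let $Q(\varphi,h)$ be the part of the disc with $x_1\le h-\cos\varphi$ and $x_2\le h-\sin\varphi$. For small $h$, this set lies within distance $Ch$ of $-(\cos\varphi,\sin\varphi)$. Its area is continuous in $h$ and of exact order $h^2$. Choose $h=h(\varphi)$ so that $n\mu(Q)=c_*\log n$. Angles spaced by a large multiple of $\sqrt{\log n/n}$ then give $n^{1/2-o(1)}$ disjoint sets.

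Apply Lemma~\ref{lem:block} with $\alpha=1/2$ and $\kappa'\in(4a,\kappa)$. Add the two change points defining the selected set, and fit an intercept on it. The model is admissible with probability tending to one, because $\mu(x_1\le-1/\sqrt2)=1/4-1/(2\pi)>1/20$ and all other regions have probability bounded away from zero. The gain is at least $\kappa'\sigma^2\log n$ and the added penalty is $2a\log n+O(\log\log n)$. Lemma~\ref{lem:var}(iii) concludes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:normal}]
Let
\[
f(\x)=1\{x_3>2\}\Big(1+\sum_{j=1}^K\big[1\{x_1>j\}+1\{x_2>j\}\big]\Big).
\]
Let $U$ be the box $[0,K+1]^2\times[0,3]$ with the cubes $D_j=(j-1,j]^2\times[0,1]$, $j=1,\dots,K$, removed. For these $j$ and for $k\ge2$ put
\[
Q_{jk}=(j+u_{k+1},\,j+u_k]\times(j-u_k,\,j-u_{k+1}]\times[0,1].
\]
Let $\mu$ be the mixture that spreads mass $1/2$ uniformly on $U$ and mass $\pi_k/K$ uniformly on each $Q_{jk}$. Every unit cube in $U$ has probability greater than $\delta$, and (A1) and (A2) hold. So does (\ref{eq:weak}), because $f_{\mathcal K}\ne f$ only where $x_3>1$, and the density is bounded there.

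Choose $\kappa'\in(a/K,1)$, so that $\kappa'<\kappa$. For each $j$, Lemma~\ref{lem:block} supplies a set $Q_{jk_j}$ with $k_j\ge\sqrt n$ and gain at least $2\kappa'\sigma^2\log n$. Move the true change points $(1,j)$ and $(2,j)$ to $j+u_{k_j}$ and $j-u_{k_j+1}$, respectively, and add the single change point $(3,1)$. Each move has length at most $e^{-n}$. With probability tending to one, it passes no observation from the uniform component on $U$.

Consider the new region corresponding to $D_j$. It contains no observation from that component. Its two upper constraints admit $Q_{jk}$ exactly when $k\ge k_j$ and $k\le k_j$. For $j>1$, its two lower constraints would admit $Q_{j-1,k}$ only if $k<k_{j-1}$ and $k>k_{j-1}$, which is impossible. The region therefore contains exactly the observations of $Q_{jk_j}$. Every region other than these $K$, and every slab, contains the observations of the uniform component in some unit cube of $U$. So the model is admissible with probability tending to one.

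Fit an intercept in each of the $K$ small regions and keep the true coefficients elsewhere. Then $G_n(g)/(2\sigma^2)\ge K\kappa'\log n$, while the penalty increases by $a\log n+O(\log\log n)$. Since $K\kappa'>a$, Lemma~\ref{lem:var}(iii) gives the result.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:box}]
On the event in (F1), for large $n$, every admissible slab has probability at least $\delta/4$. Its width within the box is then bounded below. Every region therefore has probability bounded below, and contains at least $\gamma n$ observations for a fixed $\gamma>0$. Since $\IC(\hat M)\le\IC^0$ with probability tending to one, parts (i) and (ii) of Lemma~\ref{lem:var} give $P(\hat L=L^0)\to1$.
\end{proof}

\end{document}
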